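# Sharp Stability Thresholds for Decentralized Learning of Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks whether a decentralized generative adversarial network (GAN) that starts near its optimum stays there. Forgiver-First Update (F2U) trains a generator against the largest output of $N$ client discriminators, and its optimum is $p_{\max}\propto\max_i p_i$. We show that training can be driven away from this optimum even when all networks represent it exactly and all gradients are exact. The deciding quantity is the *efficiency* $\eta$ of the discriminators: the fraction of the available loss reduction that they attain after a small move of the generator. A centralized GAN is locally stable for every $\eta>0$. For F2U with the cross-entropy loss, the sharp worst-case threshold is $1-1/N$. Above it, sufficiently fast discriminators give local convergence. Below it, training can fail at every learning-rate ratio, and at efficiency above $1-4/N$ it can lose half of the classes from almost every initialization. No smooth proper loss or pointwise aggregation rule lowers the threshold while keeping the target $p_{\max}$. We also find an exact threshold for iid clients with random discriminators. Finally, we characterize the smooth schemes that are stable at every positive efficiency, and give one that approximates $p_{\max}$ arbitrarily well with no additional communication.

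## 1. Introduction

A GAN [4] can be trained on data that never leave their owners. Each client fits a discriminator to its own distribution $p_i$, and a server updates one generator from the combined judgments [5]. When the $p_i$ differ, the way of combining judgments determines what is learned. Yonetani, Takahashi, Hashimoto and Ushiku [15] proposed taking their maximum, a rule called **Forgiver-First Update (F2U)**, and proved that with optimal discriminators the generator's optimum is the normalized maximum $p_{\max}$ of the client densities. They also proposed a softmax relaxation, **Forgiver-First Aggregation (F2A)**.

We ask whether this optimum is a stable equilibrium of training. For a single discriminator the answer is yes, provided that the densities have a common support and the discriminator detects every direction in which the generator can move [8]. It need not detect any direction well. One might expect F2U to inherit this property, since the maximum of optimal discriminators behaves like one optimal discriminator.

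It does not. Client $i$ fits its discriminator on all of its data, whereas the server consults it only where $p_i$ is the largest density. A fit that is good on average can have the wrong sign on that region. We determine the consequences:

- **A sharp threshold.** F2U with fast discriminators is locally stable if $\eta>1-1/K$, where $K$ measures the overlap of the clients. Every smaller positive efficiency admits a counterexample (Theorems 2 and 3). The worst-case $K$ is $N$ for cross-entropy and $\Theta(N^2)$ for the least-squares loss used in [15].
- **A limit on exact methods.** Changing the loss or the aggregation rule cannot bring the threshold below $1-1/N$ while the target remains $p_{\max}$ (Corollary 5).
- **A characterization and a remedy.** A smooth scheme is stable at all positive efficiencies exactly when its aggregation rule is matched to its loss (Theorem 6). A matched scheme can come arbitrarily close to $p_{\max}$ (Corollary 7).
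- **The extent of the failure.** It can be global (Theorem 8). It occurs for two Gaussian clients with a shared architecture (Theorem 9), and for iid clients with random features (Theorem 10).

### Related Work

The closest results are the optimality theorems for F2U [15] and for UA-GAN [16], which averages the odds of the discriminators to learn a mixture. The latter work also shows that a prescribed relative error $\delta$ in the odds moves the minimizer of the generator's objective by $O(\delta)$. Neither analyzes the training dynamics, in which the discriminators' errors depend on the generator. FedGAN [10] has a convergence analysis, but it averages the clients' parameters and so tracks a centralized GAN. Multiple discriminators have also been proposed as a way of stabilizing training on a single dataset [3].

Our notion of stability is that of Nagarajan and Kolter [8] and Mescheder et al. [7]. The Dirac-GAN of [7] fails to converge because its distributions are singular. All densities here are positive, which is the setting where the centralized theory gives convergence. The sufficiency part of Theorem 6 adapts the energy argument of [8].

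Two of our mechanisms have precedents in reinforcement learning. Fitting a function under one weighting and using it under another makes temporal-difference learning diverge [2, 14], and maximizing over inaccurate estimates causes overestimation [13]. Our remedy combines a power loss, as available in $f$-GANs [9], with the power mean underlying Sibson's information radius [12]. To our knowledge, the thresholds and the characterization below are new.

## 2. Preliminaries

**Problem Setting.** The sample space has finite measure and is not a single atom. Examples are a finite set of classes and a bounded region of $\mathbb R^n$. Client and target densities are bounded above and away from zero, and null sets are ignored. We write
$$p_{\max}=\frac1Z\max_ip_i,\qquad Z=\int\max_ip_i\in[1,N].$$
We describe a discriminator by its logit $s_i$, so that $D_i=\sigma(s_i)$ with $\sigma(s)=1/(1+e^{-s})$. Against a generator with density $q$, the optimal logit is $s_i^*=\log(p_i/q)$.

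**Losses and Aggregation Rules.** Given the generator's density $q_\theta$, client $i$ minimizes
$$\mathcal L_i=\int p_i\,\ell_{\rm r}(s_i)+q_\theta\,\ell_{\rm f}(s_i),\qquad \ell_{\rm f}'(s)=w(s),\quad \ell_{\rm r}'(s)=-e^{-s}w(s),$$
where $w>0$ is $C^2$. This is the usual description of a smooth proper loss by a weight function [11]. Cross-entropy has $w=\sigma$, and least squares has $w=\sigma^2(1-\sigma)$.

The generator maximizes $\int q_\theta\,A(s_1,\dots,s_N)$ with the discriminators held fixed. For F2U,
$$A(s)=g(\max_is_i),$$
where $g$ is $C^2$ and $g'>0$. The choice in [15] is $g=-(1-\sigma)^2$. We also consider *smooth* rules, for which $A$ is $C^2$.

A density $q$ is a *target* if $A(s_1^*(x),\dots,s_N^*(x))$ is constant in $x$. Equivalently, the gradient of every generator passing through $q$ vanishes there when the discriminators are optimal. The only target of F2U is $p_{\max}$, at which $\max_is_i^*=\log Z$.

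**Training Dynamics.** Fix a target $q$. An *architecture* consists of densities $q_\theta$, $\theta\in\mathbb R^d$, and logits $s_i(\cdot\,;\psi_i)$, $\psi_i\in\mathbb R^{m_i}$. These are $C^2$ maps into $L^\infty$ near the origin, with injective derivatives at the origin. We always assume exact realizability:
$$q_0=q,\qquad s_i(\cdot\,;0)=s_i^*.$$
Training with learning-rate ratio $\tau>0$ is the flow
$$\dot\theta=\int\nabla_\theta q_\theta\;A(s),\qquad \dot\psi_i=-\tau\int\big(q_\theta-p_ie^{-s_i}\big)\,w(s_i)\,\nabla_{\psi_i}s_i. \tag{1}$$
The origin is an equilibrium. We call it

- *stable* if it is locally exponentially stable;
- *unstable* if it is not Lyapunov stable;
- *repelling* if, for some ball around it, Lebesgue-almost every trajectory starting in the ball leaves the ball.

**Efficiency.** Let $h_\theta=\theta\cdot\nabla\log q_\theta|_0$ and $u_i=\psi_i\cdot\nabla s_i|_0$ be the first-order changes of the log-density and of the logits. Note that $\int qh_\theta=0$. Put
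$$w_i(x)=w(s_i^*(x)),\qquad \langle f,\tilde f\rangle_i=\int q\,w_i\,f\tilde f,$$
and let $\Pi_i$ be the orthogonal projection, in this inner product, onto the space of all possible $u_i$.

To second order, changing the logit by $u_i$ changes $\mathcal L_i$ by $\langle h_\theta,u_i\rangle_i+\frac12\|u_i\|_i^2$. The client can therefore gain $\frac12\|\Pi_ih_\theta\|_i^2$, by taking $u_i=-\Pi_ih_\theta$. An unrestricted discriminator would gain $\frac12\|h_\theta\|_i^2$. We define the efficiency as
$$\eta=\min_i\,\min_{\theta\ne0}\frac{\|\Pi_ih_\theta\|_i^2}{\|h_\theta\|_i^2}\in[0,1].$$

**A Stability Criterion.** Let $I(x)$ be the set of indices maximizing $p_i(x)$. The directional derivative of $A$ at $s^*(x)$ is
$$A'[u]=g'(\log Z)\max_{i\in I(x)}u_i\quad\text{for F2U},\qquad A'[u]=\sum_ia_iu_i\quad\text{for smooth }A,$$
where $a_i(x)=\partial_iA(s^*(x))$. The outward drift of the generator against best-responding discriminators is
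$$Q(\theta)=\int q\,h_\theta\;A'[-\Pi_1h_\theta,\dots,-\Pi_Nh_\theta]. \tag{2}$$

**Lemma 1.**

*a) If $Q(\theta)<0$ for all $\theta\neq0$, the equilibrium is stable for all sufficiently large $\tau$.*

*b) If $d=1$ and $Q(\theta)>0$ for some $\theta$, it is unstable for all sufficiently large $\tau$.*

*c) Suppose in b) that $A$ is smooth, or that the rule is F2U and $I(x)$ is a singleton almost everywhere. Then the equilibrium is repelling for every $\tau>0$.*

The proof is in Appendix A.

## 3. Stability Analysis

We first find the threshold for F2U and show that no exact method improves on it. We then turn to smooth rules.

### 3.1. Forgiver-First Update

Let $q=p_{\max}$ and $w_0=w(\log Z)$. Define the *overlap*
$$K=\operatorname*{ess\,sup}_x\frac{1}{w_0}\sum_iw_i(x)\ \ge 1.$$
It compares the weight that all clients give to a point with the weight given by the client whom the server consults. For cross-entropy, $K=\operatorname{ess\,sup}\sum_iD_i^*/\max_iD_i^*\le N$.

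**Theorem 2.** *If $\eta>1-1/K$, then $p_{\max}$ is stable under F2U for all sufficiently large $\tau$.*

*Proof.* Fix $\theta\ne0$ and write $h=h_\theta$. Partition the space into sets $R_i$, assigning $x$ to the first index $i\in I(x)$ that maximizes $-\Pi_ih(x)$. Then $w_i=w_0$ on $R_i$. In the direct sum of the $N$ inner-product spaces, consider
$$\mathbf h=(h,\dots,h),\qquad \mathbf y=(\Pi_ih)_i,\qquad \mathbf v=(1_{R_i}h)_i.$$
By (2), $Q(\theta)=-g'(\log Z)\langle\mathbf v,\mathbf y\rangle/w_0$. The definitions of $\eta$ and $K$ give
$$\|\mathbf y\|^2\ge\eta\|\mathbf h\|^2,\qquad \|\mathbf v\|^2=w_0\int qh^2\ge\|\mathbf h\|^2/K.$$
Both $\mathbf y$ and $\mathbf v$ are orthogonal projections of $\mathbf h$. They therefore lie on the sphere with center $\mathbf h/2$ and radius $\|\mathbf h\|/2$, so $\|\mathbf v-\mathbf y\|\le\|\mathbf h\|$. Expanding the square,
$$2\langle\mathbf v,\mathbf y\rangle\ge(\eta+1/K-1)\|\mathbf h\|^2>0.$$
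Lemma 1a) applies. ∎

For the converse we use the following instance, denoted $E(N,Z)$, where $N\ge2$ and $1<Z<N$. There are $2N$ classes $(j,\nu)$, with $j\in\{1,\dots,N\}$ and $\nu=\pm1$. Set
$$p_i(j,\nu)=\frac{r_{ij}}{2N},\qquad r_{ii}=Z,\qquad r_{ij}=b:=\frac{N-Z}{N-1}\quad(j\ne i).$$
Then $p_{\max}$ is uniform, its normalizing constant is $Z$, and
$$K=1+(N-1)\frac{w(\log b)}{w(\log Z)}. \tag{3}$$
Every network has one parameter:
$$q_\theta(j,\nu)=\frac{1+\nu\tanh\theta}{2N},\qquad s_i(j,\nu;\psi_i)=\log r_{ij}+\psi_i\,\phi_i(j,\nu), \tag{4}$$
where $\phi_i(i,\nu)=\delta\nu$ and $\phi_i(j,\nu)=-\nu$ for $j\neq i$.

**Theorem 3.** *For every loss, every instance $E(N,Z)$ and every $\eta\in(0,1-1/K)$, there is an architecture of efficiency $\eta$ for which $p_{\max}$ is repelling under F2U for every $\tau>0$.*

*Proof.* Use (4) with $0<\delta<K-1$, and let $h=h_1=\nu$. Up to the common factor $w_0/N$,
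$$\|h\|_i^2=K,\qquad \|\phi_i\|_i^2=\delta^2+K-1,\qquad \langle h,\phi_i\rangle_i=\delta-(K-1).$$
Hence
$$-\Pi_ih=\frac{K-1-\delta}{\delta^2+K-1}\,\phi_i,\qquad \eta=\frac{(K-1-\delta)^2}{K(\delta^2+K-1)}. \tag{5}$$
As $\delta$ runs from $0$ to $K-1$, the efficiency takes every value in $(0,1-1/K)$. Since $I(j,\nu)=\{j\}$,
$$Q(1)=g'(\log Z)\,\frac{\delta(K-1-\delta)}{\delta^2+K-1}>0.$$
Lemma 1c) applies. ∎

For cross-entropy, (3) takes every value in $(1,N)$. The worst-case threshold for $N$ clients is thus exactly $1-1/N$.

For least squares, $w\le4/27$ and $w_0=Z^2/(1+Z)^3\ge1/(8N)$, so always $K\le32N^2/27$. On the other hand, $Z=(N+1)/2$ gives $b=1/2$, $w(\log b)=2/27$ and $1/w_0>Z+3$, so (3) exceeds $N^2/27$. With efficiency measured by this loss, the worst-case threshold is $1-\Theta(1/N^2)$.

One could hope to reach $p_{\max}$ by some other aggregation rule. The next lemma shows that there is essentially none.

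**Lemma 4.** *Let $A:\mathbb R^N\to\mathbb R$ have $p_{\max}$ as a target for all positive client distributions on finite sets. Put $g(t)=A(t,\dots,t)$. Then $A(s)=g(\max_is_i)$ whenever $0<\max_is_i<\log N$.*

*Proof.* Let $r=(e^{s_1},\dots,e^{s_N})$ and $Z=\max_ir_i\in(1,N)$. Choose $0<\beta<(N-Z)/(N-1)$, and let $v_j$ have entry $Z$ in position $j$ and $\beta$ elsewhere. The points $v_1,\dots,v_N,Z\mathbf 1$ are affinely independent. The centroid of the $v_j$ is $c\mathbf 1$ with $c<1<Z$, so $\mathbf 1$ is interior to the simplex spanned by these $N+1$ points.

It follows that $\mathbf 1$ is a convex combination of the $N+2$ vectors $r,Z\mathbf 1,v_1,\dots,v_N$ with all weights positive. Take one class for each vector, let $q$ be the weights, and let $p_i$ be $q$ times the $i$-th coordinate. Each $p_i$ is a distribution and $\max_ip_i=Zq$, so $q=p_{\max}$. Since $A(s^*)$ agrees on the first two classes, $A(s)=g(\log Z)$. ∎

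**Corollary 5.** *Let $N\ge2$, and let $A$ be as in Lemma 4, with $g\in C^2$ and $g'>0$. For every loss and every $\eta\in(0,1-1/N)$, there are clients and an architecture of efficiency $\eta$ for which $p_{\max}$ is repelling for every $\tau>0$.*

*Proof.* By (3), $K\to N$ as $Z\downarrow1$. Choose $Z$ with $\eta<1-1/K$. Near the equilibrium of $E(N,Z)$ the rule coincides with F2U by Lemma 4, so Theorem 3 applies. ∎

### 3.2. Smooth Aggregation

For a smooth rule, $a_i(x)$ is the weight that the server gives to client $i$ at $x$, while $w_i(x)$ is the weight that client $i$ gives to $x$. Stability for all architectures requires the two to be proportional.

**Theorem 6.** *Let $A$ be smooth, and let $q$ be a target with $\sum_ia_i>0$. The following are equivalent.*

*i) There are constants $c_i\ge0$ with $a_i=c_iw_i$ for all $i$.*

*ii) The target is stable for every architecture with $\eta>0$ and every $\tau>0$.*

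*If they fail, some architecture with $\eta>0$ makes the target repelling for every $\tau>0$.*

*Proof.* Assume i). By Appendix A, the linearization of (1) is
$$\dot\theta=\sum_ic_iC_i^\top\psi_i,\qquad \dot\psi_i=-\tau(H_i\psi_i+C_i\theta),$$
where $\psi_i^\top H_i\psi_i=\|u_i\|_i^2$ and $\psi_i^\top C_i\theta=\langle u_i,h_\theta\rangle_i$. Each $H_i$ is positive definite, and each $C_i$ is injective because $\eta>0$.

A client with $c_i=0$ contributes only the stable diagonal block $-\tau H_i$ to a block-triangular Jacobian, so we may discard it. At least one client remains. We have
$$\frac{d}{dt}\Big(|\theta|^2+\frac1\tau\sum_ic_i|\psi_i|^2\Big)=-2\sum_ic_i\,\psi_i^\top H_i\psi_i.$$
Along a trajectory on which the right side vanishes, $\psi_i=0$, hence $C_i\theta=0$, hence $\theta=0$. By LaSalle's principle [6], the linear system is asymptotically stable. This gives ii).

Now suppose that i) fails. Write $\rho_j=a_j/w_j$, and fix $i$ such that $\rho_i$ is not a nonnegative constant. Take a bounded, nowhere vanishing $h$ with $\int qh=0$. There is a bounded $\phi_i$ with
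$$\langle h,\phi_i\rangle_i>0>\langle\rho_ih,\phi_i\rangle_i.$$
Indeed, if $\rho_i$ is a negative constant, we take $\phi_i=h$. Otherwise $h$ and $\rho_ih$ are linearly independent, and we can prescribe both inner products with $\phi_i$ in their span.

For $j\ne i$, let $\phi_j=f_j+\delta h$, where $f_j\ne0$ is bounded and $\langle f_j,h\rangle_j=0$. The architecture $q_\theta=q(1+\theta h)$, $s_j=s_j^*+\psi_j\phi_j$ has $\eta>0$ for every $\delta>0$, and
$$Q(1)=-\sum_j\frac{\langle\rho_jh,\phi_j\rangle_j\,\langle h,\phi_j\rangle_j}{\|\phi_j\|_j^2}.$$
Client $i$ contributes a positive constant and the others contribute $O(\delta)$. For small $\delta$, Lemma 1c) applies. ∎

With one client, $w_1$ and $a_1$ are constant at $q=p_1$, and we recover centralized stability. The same is true for identical clients whenever all $a_i>0$. For non-identical clients, two existing rules violate i).

**UA-GAN.** Here $A=g(\log\sum_i\pi_ie^{s_i})$, with positive weights summing to one. The target is $q=\sum_i\pi_ip_i$, and $a_i=g'(0)\pi_ie^{s_i^*}$. With the cross-entropy loss of [16], $a_i/w_i\propto1+p_i/q$. Thus i) fails for *every* family of non-identical clients.

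The failure persists at high efficiency. Take $N\ge4$, $\pi_i=1/N$, the instance $E(N,\frac{N+1}2)$, and (4) with $\delta=1$. The mixture is uniform, and (3) gives $K>(N+2)/3\ge2$. By (5),
$$\eta=(1-2/K)^2>1-\frac{12}N,\qquad Q(1)=\frac{g'(0)}N\,\big(Z-(N-1)b\big)\frac{K-2}{K}>0,$$
because $Z-(N-1)b=1$. The mixture is therefore repelling. Replacing cross-entropy by $\ell_{\rm r}=-s$, $\ell_{\rm f}=e^s$ gives $w=e^s$ and restores i) for all clients.

**F2A.** Fix the softmax parameter $\lambda\ge0$ and use least squares. Then $A=-(1-\bar D)^2$, where $\bar D=\sum_iD_ie^{\lambda D_i}/\sum_ie^{\lambda D_i}$. By symmetry, the uniform distribution is a target on $E(N,Z)$. Differentiation shows that $a_i/w_i$ is a positive constant times $\chi(D_i^*)$, where
$$\chi(D)=e^{\lambda D}\,\frac{1+\lambda(D-\bar D)}{D}$$
and $\bar D$ is held at its equilibrium value. Condition i) requires $\chi(\frac Z{1+Z})=\chi(\frac b{1+b})$.

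As $Z\downarrow1$, both arguments and $\bar D$ tend to $1/2$, and $\chi'/\chi\to2\lambda-2$ between the arguments. So for $\lambda\ne1$ the condition fails when $Z$ is near $1$. For $\lambda=1$ it fails when $Z$ is near $N$, since $\chi(\frac b{1+b})\to\infty$ while $\chi(\frac Z{1+Z})$ stays bounded. All $a_i$ are positive in both cases. Hence no fixed $\lambda$ makes F2A stable for all clients and all architectures with $\eta>0$.

### 3.3. Matched Power Aggregation

Theorem 6 suggests softening the maximum and changing the loss together. For $\alpha>1$, let
$$A(s)=\frac1\alpha\log\sum_ie^{\alpha s_i},\qquad \mathcal L_i=\frac1\alpha\,\mathbb E_{q_\theta}\big[e^{\alpha s_i}\big]-\frac1{\alpha-1}\,\mathbb E_{p_i}\big[e^{(\alpha-1)s_i}\big]. \tag{6}$$
Clients still send only their outputs and gradients on generated samples.

**Corollary 7.** *The scheme (6) has the unique target $q_\alpha\propto(\sum_ip_i^\alpha)^{1/\alpha}$. It is stable for all clients, all architectures with $\eta>0$ and all $\tau>0$. Moreover,*
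$$N^{-1/\alpha}\le q_\alpha/p_{\max}\le N^{1/\alpha}.$$

*Proof.* A density $q$ is a target exactly when $\sum_i(p_i/q)^\alpha$ is constant, which gives $q_\alpha$. The loss has $w(s)=e^{\alpha s}$, so $a_i=w_i/\sum_je^{\alpha s_j^*}$. The denominator is constant, and Theorem 6 applies. The last claim follows by normalizing $\max_ip_i\le(\sum_ip_i^\alpha)^{1/\alpha}\le N^{1/\alpha}\max_ip_i$. ∎

Thus the exact target $p_{\max}$ requires efficiency at least $1-1/N$ in the worst case, whereas any positive efficiency suffices for a target arbitrarily close to it.

## 4. Examples

We now show that the instability of F2U i) can govern the whole course of training, ii) does not need different architectures at different clients, and iii) does not need specially chosen discriminators.

### 4.1. Losing Half of the Classes

**Theorem 8.** *Let $N\ge3$ and use cross-entropy. Take $E(N,Z)$ with $K>2$, and the architecture (4) with $\delta=1$. For every $\tau>0$ and almost every initialization in $\mathbb R^{1+N}$, F2U converges to a generator that gives probability zero to $N$ of the $2N$ classes. The efficiency is $(1-2/K)^2$, which exceeds $1-4/N$ when $Z$ is close to $1$.*

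*Proof.* The efficiency is given by (5), and $K\to N$ as $Z\downarrow1$. Put $\vartheta=\tanh\theta$. The flow (1) becomes
$$\dot\vartheta=\frac{(1-\vartheta^2)^2}{2N}\sum_j\big[g(S_j^+)-g(S_j^-)\big],\qquad \dot\psi_i=\tau F(\vartheta,\psi_i),$$
where
$$S_j^\pm=\max\Big\{\log Z\pm\psi_j,\ \max_{i\ne j}(\log b\mp\psi_i)\Big\}$$
and $F=-\partial\mathcal L_i/\partial\psi_i$ is the same function for all clients. This vector field extends to $\vartheta\in[-1,1]$ and is locally Lipschitz there. From (1),
$$F(\vartheta,0)=\frac{w_0(K-2)}N\,\vartheta. \tag{7}$$

The loss $\mathcal L_i$ has positive second derivative in $\psi_i$, so $\partial_\psi F<0$. Its real-data term tends to infinity with $|\psi_i|$, and its other term is nonnegative. By convexity, $\psi F(\vartheta,\psi)<0$ for large $|\psi|$, uniformly in $\vartheta$. Hence the $\psi_i$ stay bounded, and on their range $\partial_\psi F\le-c$ for some $c>0$. Each $|\psi_i-\psi_j|$ then decreases to zero. The $\omega$-limit set $\Omega$ of the trajectory therefore consists of points $(\vartheta,y,\dots,y)$.

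*Case 1: some point of $\Omega$ has $\vartheta y>0$.* By symmetry, assume $\vartheta,y>0$. Choose $0<\vartheta_0<\vartheta$. By (7), there is $0<y_0<y$ with $F(\cdot,y_0)>0$ on $[\vartheta_0,1]$. Let $\Gamma=\log(Z/b)>0$. At some time the trajectory enters the set
$$\vartheta\ge\vartheta_0,\qquad \min_i\psi_i\ge y_0,\qquad \max_{i,j}|\psi_i-\psi_j|\le\Gamma/2.$$
On this set $S_j^+-S_j^-\ge\min\{2y_0,\Gamma/2\}$ for all $j$. Together with the choice of $y_0$, this makes the set forward invariant. Along the trajectory, $\dot\vartheta\ge c'(1-\vartheta^2)^2$ for some $c'>0$. So $\vartheta\to1$, and all classes $(j,-1)$ disappear.

*Case 2: $\vartheta y\le0$ throughout $\Omega$.* By (7), on $\Omega$ we have
$$yF(\vartheta,y)\le yF(\vartheta,0)-cy^2\le-cy^2.$$
Through each point of $\Omega$ passes an orbit that stays in $\Omega$ for all negative times. Since $\Omega$ is bounded, the inequality forces $y\equiv0$. Then (7) forces $\vartheta\equiv0$, so the trajectory converges to the origin.

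By the proof of Theorem 3, the origin is repelling, so the points that remain forever in a small ball around it form a null set. In Case 2 the trajectory lies in this set at some integer time. The backward flow is locally Lipschitz where it is defined, so the initial points of Case 2 also form a null set. ∎

### 4.2. Two Gaussians with a Shared Architecture

The illustrative example of [15] has two Gaussian clients. Take $p_1\propto e^{-(x+\mu)^2/2}$ and $p_2\propto e^{-(x-\mu)^2/2}$ on $[-L,L]$, for any $\mu,L>0$. With $x_\pm=\max(\pm x,0)$, the optimal logits are
$$s_1^*=\log Z-2\mu x_+,\qquad s_2^*=\log Z-2\mu x_-,$$
so one ReLU unit represents each exactly. Let both logits range over the same finite-dimensional space $T$ of continuous piecewise polynomials containing $1$, $x_+$ and $x_-$. This includes training the last layer of an arbitrarily large ReLU network that has these features.

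**Theorem 9.** *Use cross-entropy or least squares. For every such $T$, there is a one-parameter generator for which $p_{\max}$ is repelling under F2U for every $\tau>0$. A centralized GAN with data $p_{\max}$, the same generator and the same $T$ is stable for every $\tau>0$.*

*Proof.* Let $q=p_{\max}$, $R_1=[-L,0]$ and $R_2=[0,L]$. We seek a bounded $h$ such that, for all $f\in T$,
$$\int_{R_1}qw_1(h+1)f=w_0f(0),\qquad \int_{R_2}qw_1(h+1)f=-w_0f(0),$$
$$\int_{R_1}qw_2(h-1)f=w_0f(0),\qquad \int_{R_2}qw_2(h-1)f=-w_0f(0).$$
By continuity, $f(0)$ is determined by the restriction of $f$ to either half. The conditions on $R_1$ thus prescribe the functional $\phi\mapsto\int_{R_1}qh\phi$ on the two spaces $w_1T|_{R_1}$ and $w_2T|_{R_1}$.

These spaces intersect trivially. Indeed, on $R_1$ we have $w_1=w_0$, while $w_2$ is a nonconstant rational function of $e^{2\mu x}$. Such a function has an imaginary period, so it cannot agree with a rational function of $x$ on an interval. We can therefore solve for $h|_{R_1}$ in the sum of the two spaces. The same argument applies on $R_2$.

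Adding the conditions in each row gives $\Pi_1h=-1$ and $\Pi_2h=1$. Each half has mass $1/2$, so taking $f=1$ in the first and last conditions gives
$$\int_{R_1}qh=\frac12,\qquad\int_{R_2}qh=-\frac12.$$
Thus $q_\theta=q(1+\theta h)$ is a density for small $\theta$, and $Q(1)=g'(\log Z)>0$. Lemma 1c) applies.

Taking $f=x_+$ in the last condition gives $\int qh\,x_+=\int q\,x_+>0$. The centralized discriminator therefore has positive efficiency, and Theorem 6 gives its stability. ∎

### 4.3. Iid Clients with Random Discriminators

Let all $N\ge2$ clients have the same distribution $q$ on $\{1,\dots,k\}$. Each client draws $m$ random features, isotropic in $L^2(q)$:
$$s_i(x;\psi_i)=\frac1{\sqrt{q(x)}}\sum_{l=1}^m\psi_{il}\,G_{ilx},$$
where the $G_{ilx}$ are independent standard Gaussians. Fix any one-parameter generator in advance. Scale its score $h=h_1$ so that $\xi=(\sqrt{q(x)}\,h(x))_x$ is a unit vector.

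We let $k\to\infty$ with $N$ fixed, and assume
$$m/k\to\eta_\infty\in(0,1),\qquad k^{-1/2}\Big|\sum_x\xi_x\Big|\to\gamma\in[0,1].$$
For example, let one class have mass $1-\delta$, let the others share mass $\delta$ equally, and let the generator's parameter control the total mass of the rare classes. Then $\gamma^2=1-\delta$.

Write $M_N$ for the expected maximum of $N$ independent standard Gaussians, so that $M_N^2\sim2\log N$.

**Theorem 10.** *The efficiency converges in probability to $\eta_\infty$. Put*
$$\eta^*=1-\frac1{1+\gamma^2M_N^2}.$$
*With probability tending to one, F2U is stable for all sufficiently large $\tau$ if $\eta_\infty>\eta^*$, and unstable for all sufficiently large $\tau$ if $\eta_\infty<\eta^*$. In contrast, F2A with any fixed $\lambda$ is almost surely stable for every $\tau>0$.*

*Proof.* The weights $w_i$ are constant, and $I(x)$ contains every client. After multiplication by $\sqrt q$, the $\Pi_i$ become independent, uniformly random rank-$m$ orthogonal projections $P_i$ of $\mathbb R^k$. For $\theta=\pm1$,
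$$\frac{Q(\theta)}{g'(0)}=\sum_x\theta\xi_x\,\max_i\,(-\theta P_i\xi)_x. \tag{8}$$

By rotation invariance,
$$P_i\xi=\eta_i\xi+\sqrt{\eta_i(1-\eta_i)}\;U_i,$$
where $U_i$ is uniform on the unit sphere of $\xi^\perp$, and $\eta_i=|P_i\xi|^2$ has the law $\mathrm{Beta}(\frac m2,\frac{k-m}2)$. Hence $\eta_i\to\eta_\infty$ in probability.

Realize $U_i$ as the normalized projection onto $\xi^\perp$ of a standard Gaussian vector $Y_i$, independently over $i$. Then $|U_i-Y_i/\sqrt k|\to0$ in probability. By Cauchy–Schwarz, (8) is $1$-Lipschitz in each vector $P_i\xi$. With $\kappa=\sqrt{\eta_\infty(1-\eta_\infty)}$, it therefore equals
$$-\eta_\infty+\frac{\theta\kappa}{\sqrt k}\sum_x\xi_x\max_i(-\theta Y_{ix})+o_P(1).$$
The maxima are independent over $x$ and have mean $M_N$. The middle term has variance $O(1/k)$. Consequently, in probability,
$$\max_{\theta=\pm1}\frac{Q(\theta)}{g'(0)}\to-\eta_\infty+\gamma M_N\sqrt{\eta_\infty(1-\eta_\infty)}.$$
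The limit is negative for $\eta_\infty>\eta^*$ and positive for $\eta_\infty<\eta^*$. Parts a) and b) of Lemma 1 give the two claims about F2U.

For F2A, all $a_i$ and $w_i$ are positive constants, and $\eta>0$ almost surely. Theorem 6 applies. ∎

For $\gamma$ near $1$, the threshold is about $0.57$ with five clients and $0.78$ with twenty.

### 4.4. Limitations

The results have the following scope.

i) We study population gradients in continuous time, with realizable targets and no redundant parameters. Minibatch noise, spectral normalization and the learning of $\lambda$ are not modeled.

ii) The threshold $1-1/K$ is a worst-case statement, and we do not decide the case of equality. We have not measured the efficiency of networks used in practice.

iii) The positive results are local. For large $\alpha$, the loss in (6) may be badly conditioned, and Corollary 7 gives no convergence rate uniform in $\alpha$.

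iv) Corollary 5 concerns discriminators trained separately and combined pointwise. It does not cover protocols in which clients exchange networks.

## 5. Conclusion

An optimality theorem for a decentralized GAN does not imply that its optimum is locally stable. For F2U, the efficiency needed for a stability guarantee is $1-1/K$, and the worst-case requirement of at least $1-1/N$ comes from the target $p_{\max}$ itself. Matching the clients' loss to the server's aggregation rule removes this requirement, at the price of an arbitrarily small change of target.

## Appendix A. Proof of Lemma 1

**Expansion.** Write $z=(\theta,\psi)$. Since $q_\theta-p_ie^{-s_i}=q(h_\theta+u_i)+O(|z|^2)$ uniformly in $x$, the second equation of (1) gives
$$\dot\psi_i=-\tau(H_i\psi_i+C_i\theta)+O(\tau|z|^2).$$
Here $H_i$ is the positive definite Gram matrix with $\psi_i^\top H_i\psi_i=\|u_i\|_i^2$, and $\psi_i^\top C_i\theta=\langle u_i,h_\theta\rangle_i$.

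Since $\int\nabla q_\theta=0$, we may subtract the constant $A(s^*)$ from $A(s)$ in the first equation. We obtain
$$\dot\theta=\Phi(\psi)+o(|z|),\qquad \Phi(\psi)=\int\nabla q_\theta|_0\;A'[u_1,\dots,u_N].$$
For smooth $A$, this is Taylor's theorem. For F2U, take $|z|\le\epsilon$ and a large constant $C$. Let $B_\epsilon$ be the set of $x$ at which some $i\notin I(x)$ has $s_i^*(x)\ge\log Z-C\epsilon$. Its measure tends to zero with $\epsilon$. Off $B_\epsilon$, the maximum is attained in $I(x)$ and the error in the integrand is $O(|z|^2)$. On $B_\epsilon$, the error is $O(|z|)$. This proves the expansion. The map $\Phi$ is Lipschitz and positively homogeneous.

Under the hypothesis of c), $\Phi$ is linear and the vector field has the form $Jz+R(z)$. The Lipschitz constant of $R$ on the ball $|z|\le\epsilon$ tends to zero with $\epsilon$. For smooth $A$, this holds because the field is $C^1$. For F2U, the integrand is $C^1$ in $z$ uniformly off $B_\epsilon$, and uniformly Lipschitz on $B_\epsilon$, whose measure vanishes.

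Let $H=\operatorname{diag}(H_i)$ and $\Lambda\theta=(-H_i^{-1}C_i\theta)_i$. The choice $\psi=\Lambda\theta$ gives $u_i=-\Pi_ih_\theta$, so $Q(\theta)=\theta\cdot\Phi(\Lambda\theta)$. With $\zeta=\psi-\Lambda\theta$,
$$\dot\theta=\Phi(\Lambda\theta)+O(|\zeta|)+o(|z|),\qquad \dot\zeta=-\tau H\zeta+O(|\theta|+|\zeta|)+o(|z|). \tag{9}$$
The $O$-constants do not depend on $\tau$. The $o$-terms may, and we absorb them by shrinking the neighborhood after fixing $\tau$. Parts a) and b) now follow the usual two-timescale argument [6].

**Part a).** By homogeneity and compactness, $Q(\theta)\le-c|\theta|^2$ for some $c>0$. By (9), for some constants $c',C>0$,
$$\frac12\frac d{dt}\big(|\theta|^2+|\zeta|^2\big)\le-c|\theta|^2+C|\theta||\zeta|-(c'\tau-C)|\zeta|^2+o(|z|^2).$$
The quadratic form on the right is negative definite for large $\tau$.

**Part b).** After changing the sign of $\theta$ if necessary, $\Phi(\Lambda\theta)=c\theta$ for $\theta>0$, with $c>0$. Consider the cone $\{\theta>0,\ |\zeta|\le\delta\theta\}$. For a small $\delta$ independent of $\tau$, (9) gives $\dot\theta\ge c\theta/2$ in this cone near the origin. On its boundary,
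$$\frac d{dt}|\zeta|\le(C-c'\tau\delta)\,\theta<0$$
for large $\tau$. A trajectory starting in the cone thus stays in it, with $\theta$ growing exponentially, until it leaves a fixed neighborhood of the origin.

**Part c).** Here
$$J=\begin{pmatrix}0&\Phi\\ \tau H\Lambda&-\tau H\end{pmatrix},\qquad \det(-J)=-\det(\tau H)\,\Phi\Lambda=-\det(\tau H)\,Q(1)<0.$$
The polynomial $\det(tI-J)$ is negative at $0$ and positive for large $t$. So $J$ has a real eigenvalue $t_0>0$, with a real eigenvector $v_0$.

Choose $a\in(0,t_0)$ that is not the real part of an eigenvalue. Solving Lyapunov equations on the stable and unstable subspaces of $J-aI$ gives a quadratic form $V$ with
$$\nabla V(v)\cdot Jv\ge2aV(v)+|v|^2$$
(see, e.g., [1, 6]). Substituting $v_0$ shows that $V(v_0)>0$.

Take a closed ball on which the Lipschitz constant of $R$ is small enough to be absorbed by the term $|v|^2$. If two trajectories remain in this ball forever, their difference $v$ is bounded and satisfies $\frac d{dt}V(v)\ge2aV(v)$. Hence $V(v(0))\le0$. Each line parallel to $v_0$ therefore contains at most one initial point whose trajectory remains in the ball. The set of these points is closed, and by Fubini's theorem it is null. ∎

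## References

[1] V. I. Arnold. *Ordinary Differential Equations*. MIT Press, 1973.

[2] L. Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

[3] I. Durugkar, I. Gemp, and S. Mahadevan. Generative multi-adversarial networks. In *ICLR*, 2017.

[4] I. Goodfellow et al. Generative adversarial nets. In *NIPS*, 2014.

[5] C. Hardy, E. Le Merrer, and B. Sericola. MD-GAN: Multi-discriminator generative adversarial networks for distributed datasets. arXiv:1811.03850, 2018.

[6] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

[7] L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? In *ICML*, 2018.

[8] V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. In *NIPS*, 2017.

[9] S. Nowozin, B. Cseke, and R. Tomioka. $f$-GAN: Training generative neural samplers using variational divergence minimization. In *NIPS*, 2016.

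[10] M. Rasouli, T. Sun, and R. Rajagopal. FedGAN: Federated generative adversarial networks for distributed data. arXiv:2006.07228, 2020.

[11] M. D. Reid and R. C. Williamson. Composite binary losses. *Journal of Machine Learning Research*, 11, 2010.

[12] R. Sibson. Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14, 1969.

[13] S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In *Connectionist Models Summer School*, 1993.

[14] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

[15] R. Yonetani, T. Takahashi, A. Hashimoto, and Y. Ushiku. Decentralized learning of generative adversarial networks from non-iid data. arXiv:1905.09684, 2019.

[16] Y. Zhang, H. Qu, Q. Chang, H. Liu, D. Metaxas, and C. Chen. Training federated GANs with theoretical guarantees: A universal aggregation approach. arXiv:2102.04655, 2021.
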